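# Endogenous correlation on belief and a long-run folk theorem under noisy public monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract** Rational learning leads to Nash equilibrium when actions are observed perfectly and each player believes that his opponents act independently. This paper shows that small monitoring errors can undo the independence. For finite repeated games with a public signal of full support and full rank, it determines the long-run payoffs of learning from independent priors, in the patient limit and under the usual full-dimensionality condition. They are the feasible payoffs above a minmax value in which opponents correlate within the components of a graph read off the signal distribution. Generically this is the correlated minmax. For most small public perturbations of perfect monitoring, the patience required stays bounded as the noise vanishes. Hence, in an open set of games with three or more players and at a fixed high discount factor, play can move away from all Nash equilibria permanently, however small the noise.

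**Keywords** Repeated game, Bayesian learning, correlation on belief, imperfect monitoring, folk theorem.

**JEL Classification** C72, C73, D83

## 1 Introduction

A standard defense of Nash equilibrium is that it describes where repeated interaction ends up. Kalai and Lehrer (1993, hereafter KL) made this precise for Bayesian players who observe each other's actions and maximize discounted payoffs. If true play is absolutely continuous with respect to each player's belief, then late in the game it resembles the play of an approximate Nash equilibrium.

With three or more players, the theorem also needs each player to believe that his opponents act independently. Kim (2007) shows that this cannot be dropped. In his example a player fears a correlated punishment, never provokes it, and accepts less than his minmax payoff forever. The fear rests on a correlating device that operates before play begins. One may therefore hope to avoid the problem by assuming independent priors, since under perfect monitoring independent priors lead to independent posteriors.

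This paper asks what that assumption achieves when monitoring is not quite perfect. Section 3 gives a first answer in Kim's own game: at every discount factor, arbitrarily rare and mutually independent private errors can replace his device. The general results concern a public signal of full support and full rank. Call two players *linked* if their actions interact in the log-likelihood of some signal.

* Theorem 2 characterizes the long-run payoffs of learning from independent priors. Each player gets at least his minmax value against opponents who can correlate along chains of links that avoid him. Under full dimensionality, every feasible payoff above these values is approximated, for patient players, by the long-run payoff of an exact equilibrium. For generic signals all players are linked, so the bound is the same as with arbitrarily correlated priors.
* Theorem 3 shows that, for most small public perturbations of perfect monitoring, the required discount factor does not depend on the noise. The conclusion of KL can therefore fail by a fixed amount as the noise vanishes, although priors are independent and correct.
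* Theorem 4 shows that convergence to Nash equilibrium holds when no two players are linked.

The reason for the failure is that correlation can be stored. Rare errors create it slowly, but a threat consumes it only when carried out, and a finite stock is enough to deter a player who discounts. The proof must make punishments rarer than the errors that supply them, while giving everyone, including the future victim, an exact incentive to take part.

It is known that private histories can correlate play; see Lehrer (1991), Fudenberg and Tirole (1991, Exercise 5.10), Mailath, Matthews and Sekiguchi (2002), and Phelan and Skrzypacz (2006). Kalai and Lehrer (1995) accordingly use a subjective correlated equilibrium as a limit concept under imperfect monitoring. The closest work studies how far such correlation lowers a player's payoff in the game as a whole. Gossner and Tomala (2007) obtain an entropy formula for a class of signal structures. Gossner and Hörner (2010) characterize the structures for which the ordinary minmax remains the bound, and show under an identifiability condition that it remains approximately so near them. Learning theory concerns payoffs from late dates onward. For these payoffs we obtain a finite formula, and that formula is discontinuous.

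Section 2 sets out the model and Section 3 the example. Section 4 states the main theorems, and Section 5 constructs the equilibria. Section 6 gives the convergence result.

## 2 Learning from independent priors

There are $n\ge3$ players, dates $t=0,1,\dots$, and a discount factor $\delta\in(0,1)$. After each period a player observes his own action and a signal of the action profile. The law of the signals is known, and payoffs convey no further information. The notation is as follows.

| Symbol | Meaning |
|---|---|
| $S=\prod_iS_i$ | Finite set of action profiles, with at least two actions per player |
| $x=(x_1,\dots,x_n)$ | Stage payoff function |
| $V$ | Convex hull of $x(S)$ |
| $F_i$ | Behavior strategies of player $i$ |
| $m(f)$ | Distribution of actions and signals under the profile $f$ |
| $u(f)$ | Expectation of $(1-\delta)\sum_t\delta^tx(s^t)$ under $m(f)$ |
| $\bar x^T$ | Average payoff $\frac1T\sum_{t<T}x(s^t)$ |
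| $\underline v_i$ | Minmax: minimum of $\max_{s_i}x_i(s_i,\mu)$ over product distributions $\mu$ on $S_{-i}$ |
| $\underline v_i^c$ | Correlated minmax: the same minimum over all $\mu\in\Delta(S_{-i})$ |

By Kuhn's theorem, an independent prior over the opponents' strategies is equivalent to a profile of behavior strategies.

DEFINITION 1. *A profile $f$ is a learning outcome if each player $i$ has a belief $f^i_{-i}\in\prod_{j\ne i}F_j$ such that*

*(i) $f_i$ is a best response to $f^i_{-i}$, and*

*(ii) the law of $i$'s observations under $f$ is absolutely continuous with respect to their law under $(f_i,f^i_{-i})$.*

Every Nash equilibrium is a learning outcome with correct beliefs. The benchmark is the following.

THEOREM 1. (Kalai and Lehrer, 1993) *Let monitoring be perfect, let $f$ be a learning outcome, and let $\eta>0$. Almost surely, at all sufficiently late dates, the distribution of continuation play is within $\eta$ in total variation of that of some $\eta$-Nash equilibrium.*

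Two elementary facts let us test such a conclusion by looking at average payoffs.

**Observation** *Suppose that, whatever is played, all signals equal the action profile with probability at least $1-\epsilon$. Then every $\eta$-Nash equilibrium gives player $i$ at least*
$$\underline v_i-\eta-(\max x_i-\min x_i)\frac{\epsilon}{1-\delta}.$$

Indeed, player $i$ can best respond in each period as if no error had occurred. Without errors this earns at least $\underline v_i$. Play at date $t$ can be coupled with error-free play outside an event of probability at most $t\epsilon$, which gives the bound.

LEMMA 1. *Let $(\mathcal F_t)$ be a filtration, let the variables $z^t$ be uniformly bounded and $\mathcal F_{t+1}$-measurable, and put $W^t=E[(1-\delta)\sum_{k\ge0}\delta^kz^{t+k}\mid\mathcal F_t]$. Then $\frac1T\sum_{t<T}(z^t-W^t)\to0$ almost surely.*

PROOF: The variables $(1-\delta)z^t+\delta W^{t+1}-W^t$ are bounded martingale differences, so their sum over $t<T$ is almost surely $o(T)$. That sum equals $(1-\delta)\sum_{t<T}(z^t-W^t)+\delta(W^T-W^0)$. ∎

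Thus, if a player's long-run average payoff is strictly below the bound of the Observation with $\eta=0$, the conclusion of Theorem 1 fails.

## 3 Correlation without a device: An example

In the game of Kim (2007), players 1 and 2 have constant payoffs. Code their actions as $s_1,s_2\in\{1,-1\}$. Player 3 has four actions, with the following payoffs.

| $L_3$ | $M_3$ | $R_3$ | $A$ |
|---|---|---|---|
| $2(s_1+s_2)$ | $-2(s_1+s_2)$ | $\frac32(1-s_1s_2)$ | $\frac12(1-s_1s_2)$ |

His best payoff against any distribution is
$$\max\{2|Es_1+Es_2|,\ \tfrac32(1-Es_1s_2)\}.\tag{1}$$
Under independence, $Es_1s_2\le\sigma^2$ where $\sigma=(Es_1+Es_2)/2$. Hence $\underline v_3=4/3$, attained when both opponents mix with mean $1/3$. (Kim reports $1.5$, the value under equal mixing. The correction does not affect his argument.)

Now let each player misperceive each other player's action with probability $\epsilon$, seeing a uniformly chosen wrong action instead. Errors are private, and independent across observers, observed players and dates. For fixed $\delta$, every Nash equilibrium gives player 3 at least $4/3-O(\epsilon)$.

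PROPOSITION 1. *For every $\delta\in(0,1)$ there is $c>0$ such that, for all sufficiently small $\epsilon>0$, this game has a Nash equilibrium in which $\bar x_3^T$ converges almost surely to a number below $4/3-c$.*

PROOF: Put
$$\alpha=\frac{\delta(1-\delta)}{72},\qquad \eta=\frac{\alpha}{32},\qquad N=\Big\lceil\frac{\ln2}{2\epsilon}\Big\rceil,\qquad K=\Big\lfloor\frac{\eta^2}{\epsilon}\Big\rfloor.$$
Players $j=1,2$ start afresh every $N+K$ periods and play two phases.

(i) For $N$ periods, $j$ mixes with mean $1/3$. He records the product $X_j$ of the $2N$ actions of players 1 and 2, as he perceives them.

(ii) For $K$ periods, $j$ mixes with mean $1/3+\alpha$ as long as he has seen player 3 choose only $R_3$ in this phase. After first seeing another action, he plays $X_j$ once and then mixes with mean $1/3$, until the cycle ends.

Player 3 faces the same finite decision problem in each cycle. Let him use the same optimal pure plan each time. This is a Nash equilibrium, and its cycles are i.i.d.

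Write $X_j=P\zeta_j$, where $P$ is the true product and $\zeta_j$ is the sign produced by $j$'s errors. The signs $\zeta_1,\zeta_2$ have mean $(1-2\epsilon)^N\to1/2$. They are independent of each other, of $P$, and of player 3's first-phase observations. Given those observations, the $2N$ actions are independent, and each has mean at most $(2-3\epsilon)/(2-\epsilon)\le1-\epsilon$ in absolute value. Since $(1-\epsilon)^{2N}\to1/2$, player 3's conditional expectations satisfy
$$|EX_j|\le\tfrac14+o(1),\qquad EX_1X_2=\tfrac14+o(1).$$
By (1), he earns at most $9/8+o(1)<7/6$ against $(X_1,X_2)$.

Let $G$ be the event that an opponent misperceives player 3's action at some date of the second phase. Its probability is at most $2\eta^2$. Consider a history in that phase, before its last period, at which player 3 has so far chosen only $R_3$ in the phase and assigns probability at most $\eta$ to $G$.

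Conditional on the complement of $G$, his second-phase observations up to and including the current period reveal nothing about $(X_1,X_2)$. Keeping to $R_3$ then yields at least $4/3-2\alpha$ in each remaining period. Any other action yields at most $4/3+4\alpha$ now, $7/6$ next period, and $4/3$ afterwards. The normalized advantage of keeping to $R_3$ is at least $\delta(1-\delta)/6-6\alpha=6\alpha$. Conditional on $G$, the disadvantage is at most $8$. As $6\alpha(1-\eta)>8\eta$, he chooses $R_3$.

His posterior on $G$ is a martingale, so it ever exceeds $\eta$ with probability at most $2\eta$. Outside an event of probability at most $4\eta$, therefore, the first $K-1$ periods of the phase coincide with the play of $R_3$ against independent draws of mean $1/3+\alpha$. His expected payoff in each of them is at most $4/3-\alpha+16\eta=4/3-\alpha/2$. He earns at most $4$ in the last period and $4/3$ per period in the first phase. Since $K\to\infty$ and $K/(N+K)$ has a positive limit as $\epsilon\to0$, the law of large numbers gives the result. ∎

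The gap here is small, and two players are indifferent. The next section finds the full size of the gap in general games with public signals.

## 4 A long-run folk theorem

From now on all players observe the same signal $y$, drawn from a finite set $Y$ with probability $\rho(y\mid s)$. A player's own past actions are his only private information. Continuation payoffs are conditional on the public history unless stated otherwise.

**Assumption 1.** *All probabilities $\rho(y\mid s)$ are positive, and the vectors $\rho(\cdot\mid s)$, $s\in S$, are linearly independent.*

**Assumption 2.** *Some $v^0$ in the interior of $V$ satisfies $v^0_i>\underline v_i$ for all $i$.*

Assumption 1 is generic when $|Y|\ge|S|$. Assumption 2 is the usual full-dimensionality condition.

DEFINITION 2. *For distinct players $j,k$, let $\chi_{jk}$ be the largest value, over all signals and actions, of*
$$\frac{\rho(y\mid s_j,s_k,s_{-jk})\,\rho(y\mid s_j',s_k',s_{-jk})}{\rho(y\mid s_j,s_k',s_{-jk})\,\rho(y\mid s_j',s_k,s_{-jk})}.\tag{2}$$
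*The two players are linked if $\chi_{jk}>1$. The partition $\Pi_i$ consists of the connected components of the graph of links after player $i$ is deleted.*

Exchanging $s_k$ and $s_k'$ inverts (2), so the ratio is identically one for an unlinked pair. Define
$$\underline v_i(\rho)=\min_{(\mu_C)\in\prod_{C\in\Pi_i}\Delta(S_C)}\ \max_{s_i}\ x_i\Big(s_i,\bigotimes_{C\in\Pi_i}\mu_C\Big)$$
and
$$V(\rho)=\{v\in V: v_i\ge\underline v_i(\rho)\text{ for all }i\}.$$
Then $\underline v_i^c\le\underline v_i(\rho)\le\underline v_i$. Write $V^c$ for the corresponding set with the bounds $\underline v_i^c$.

THEOREM 2. *Let Assumption 1 hold.*

*(i) For every $\delta$ and every learning outcome, almost surely all limit points of $\bar x^T$ lie in $V(\rho)$.*

*(ii) Let Assumption 2 also hold, and let $r>0$. There is $\bar\delta<1$ such that, for every $\delta>\bar\delta$ and $v\in V(\rho)$, some Nash equilibrium $f$ with $u(f)=v^0$ has the following property. Almost surely, its continuation payoff is within $r$ of $v$ at all sufficiently late dates, and so is every limit point of $\bar x^T$.*

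These equilibria use no correlating device, cheap talk or public randomization. No deviation is ever detected with certainty, so they become sequential equilibria once each player is allowed to reoptimize after his own deviations.

An unlinked pair imposes a nontrivial polynomial equation on $\rho$. Hence $V(\rho)=V^c$ outside a null set of signal distributions. The proof of (i) also shows that arbitrarily correlated priors keep long-run payoffs in $V^c$. Under Assumptions 1 and 2, then, independence of priors generically puts no further restriction on the long-run payoffs of patient players.

In Theorem 2, $\bar\delta$ depends on $\rho$. To test the robustness of Theorem 1, we must fix $\delta$ before letting the noise vanish. For $\epsilon>0$, call $\rho$ *$\epsilon$-noisy* if $Y=S$ and
$$\rho(s\mid s)\ge1-\epsilon,\qquad\rho(y\mid s)\ge4\epsilon^2\quad\text{for all }y,s.$$
For small $\epsilon$, one example replaces the true profile with probability $\epsilon$ by a draw from any fixed distribution of full support. Among all $\rho$ satisfying the first inequality, the share by volume that satisfies the second tends to one as $\epsilon\to0$.

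THEOREM 3. *Let Assumption 2 hold, and let $r>0$. There are $\bar\delta<1$ and $\bar\epsilon>0$ such that every $\epsilon$-noisy $\rho$ with $\epsilon<\bar\epsilon$ satisfies Assumption 1, has $V(\rho)=V^c$, and satisfies the conclusion of Theorem 2(ii) with this same $\bar\delta$.*

To see the force of this, choose onto maps $b_l:S_l\to\{0,1\}$ and three distinct players $i,j,k$. With indices modulo $n$, put
$$x_i=1-\mathbf 1\{b_i=b_j=b_k\},\qquad x_l=b_{l+1}\quad(l\ne i).\tag{3}$$
Here $\underline v_i=3/4$, $\underline v_i^c=1/2$, and $\underline v_l=0$ for $l\neq i$. Since $x_i$ is not affine in the $b_l$, the set $V$ has interior points. These have positive coordinates, and their $i$th coordinates fill $(0,1)$. In particular, Assumption 2 holds.

Fix a sufficiently high $\delta$. For all small $\epsilon$ and every $\epsilon$-noisy $\rho$, every Nash equilibrium gives player $i$ more than $0.7$, by the Observation. Yet in one of them his continuation payoff almost surely falls below $0.6$ and stays there. The same reasoning applies to every game near (3).

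We will use one piece of notation throughout. By Assumption 1, the expectation map $\mathbb R^Y\to\mathbb R^S$ is onto. It fixes constants, so it has a linear right inverse $\psi\mapsto\hat\psi$ that fixes constants. Thus
$$\sum_y\rho(y\mid s)\hat\psi(y)=\psi(s).$$
We apply this map to vector functions coordinate by coordinate.

PROOF OF THEOREM 2(i): Fix $i$. If opponents $j$ and $k$ lie in different members of $\Pi_i$, the change in $\ln\rho(y\mid s)$ caused by changing $s_j$ does not depend on $s_k$. Moving from a reference profile to $s_{-i}$ one coordinate at a time therefore gives
$$\rho(y\mid s)=\prod_{C\in\Pi_i}g_C(y,s_i,s_C)\tag{4}$$
for some positive functions $g_C$.

Given his own history, player $i$'s posterior on the opponents' past actions is proportional to the product of (4) over past dates, times one factor from each $f^i_j$. This product separates across $\Pi_i$. So does his forecast of their next actions, at every history and whatever he has played. Myopic best responses thus secure $\underline v_i(\rho)$ from any history.

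Since $f_i$ is optimal, his subjective continuation payoff given his own history is almost surely at least $\underline v_i(\rho)$. Apply Lemma 1 to his information and $z^t=\hat x_i(y^t)$. Under his belief, almost surely,
$$\liminf_T\frac1T\sum_{t<T}\hat x_i(y^t)\ge\underline v_i(\rho).$$
This event depends only on his observations, so it also has probability one under $m(f)$. Finally, the variables $\hat x_i(y^t)-x_i(s^t)$ are bounded martingale differences under $m(f)$, so $\bar x_i^T$ obeys the same bound. ∎

## 5 Construction of the equilibria

This section proves Theorem 2(ii) and Theorem 3. Step 3 adapts the enforcement on hyperplanes of Fudenberg, Levine and Maskin (1994). Making players indifferent whatever they believe about private histories follows Kandori and Obara (2006), among others. Step 2 strengthens a weak correlation by repetition and selection, an idea used for secret keys by Maurer (1993).

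Rescale payoffs to lie in $[0,1]$. Since $V(\rho)$ is compact and $r$ is arbitrary, it suffices to treat one $v$ at a time. Moving $v$ slightly toward $v^0$, we may assume that $v$ is interior to $V$ and $v_i>\underline v_i(\rho)$ for all $i$. Choose $d\in(0,r/2)$ so that, for all $c$ in the segment $[v^0,v]$ and all $i$,
$$\{w:|w-c|\le10d\}\subset V,\qquad c_i\ge\underline v_i(\rho)+10d,\qquad v_i^0\ge\underline v_i+10d.\tag{5}$$
Here $|\cdot|$ is the Euclidean norm. Let $e_i$ be the $i$th unit vector and $\beta=(1-\delta)/\delta$.

**Step 1: Accounts.** At each date the public history will specify a *charge* $\psi^t:S\to\mathbb R^n$. A public account starts at $w^0=v^0$ and evolves by
$$w^{t+1}=w^t+\beta\big(w^t-\hat\psi^t(y^t)\big).\tag{6}$$
Equivalently, $w^t=(1-\delta)\hat\psi^t(y^t)+\delta w^{t+1}$. If the account stays in $V$ along every signal sequence, then for every strategy profile $f$,
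$$u(f)=v^0+(1-\delta)\sum_t\delta^tE\big[x(s^t)-\psi^t(s^t)\big].\tag{7}$$
The same identity holds after each public history, with the current account in place of $v^0$. Call $x_i(s^t)-\psi_i^t(s^t)$ player $i$'s *surplus*.

**Step 2: Producing a threat.** Fix $i$, and let $(\mu_C)$ attain $\underline v_i(\rho)$. Choose a finite set $\Theta$ and maps $\phi_C:\Theta\to S_C$ whose images of the uniform distribution approximate the $\mu_C$. Make the approximation close enough that $i$ earns at most $\underline v_i(\rho)+d/2$ against the product of these images.

In an *$i$-attempt*, each opponent $j$ privately draws a fresh uniform label $\theta_j\in\Theta$. For each linked pair $j,k\ne i$, fix a signal $y$ and actions attaining $\chi_{jk}$ in (2). For each $\theta\in\Theta$, the pair runs this two-period test:

(i) Player $j$ plays $s_j$ and then $s_j'$ if $\theta_j=\theta$. Otherwise he reverses the order.

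(ii) Player $k$ does the same with $s_k,s_k'$ and $\theta_k$.

(iii) All other players, including $i$, play $s_{-jk}$ twice.

The test is passed if both signals equal $y$. The probability of passing is the numerator of (2) if both labels or neither equal $\theta$. It is the denominator otherwise.

Each test is run $Q$ times, and the attempt *succeeds* if all are passed. Conditional on success, a label profile has probability proportional to
$$\prod_{\substack{\{j,k\}\text{ linked},\ j,k\ne i\\ \theta_j\ne\theta_k}}\chi_{jk}^{-2Q}.\tag{8}$$
As $Q\to\infty$, this tends to the uniform distribution on profiles that are constant on each $C\in\Pi_i$.

The *recommendation* of $j\in C$ is his coordinate of $\phi_C(\theta_j)$. Fix $Q$ so large that the law $\nu_i$ of the recommendations, conditional on success, satisfies
$$\max_{s_i}x_i(s_i,\nu_i)\le\underline v_i(\rho)+d.\tag{9}$$
Call a successful attempt an *$i$-ticket*. Tickets are stored and used at most once, oldest first. If no two opponents of $i$ are linked, an attempt takes no time and always succeeds.

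During an $i$-attempt the charge is
$$\psi(s)=x(s)+e_i\,\mathbf 1\{s_i\text{ is not the prescribed action}\}.$$
Let $\ell$ be the total length of $n$ attempts, one for each player. Each succeeds with probability at least $p=(\min_{y,s}\rho(y\mid s))^\ell$.

**Step 3: Pushing the account toward a center.** For each unit vector $\lambda$ and each $c\in[v^0,v]$, we specify one period of play, called a *push*, with
$$\lambda\cdot\hat\psi(y)\ge\lambda\cdot c+5d\quad\text{for every }y.\tag{10}$$
Let $M_0$ bound $|\hat\psi(y)-c|$ over all $y$, all $c\in V$ and all $\psi$ with values in $[0,1]^n$. Choose $\gamma\in(0,1/n)$ with $n\gamma M_0\le4d$.

*Case (a): at least two coordinates of $\lambda$ have absolute value at least $\gamma$.* Prescribe a profile $s^*$ maximizing $\lambda\cdot x$. If $s$ is a unilateral deviation from $s^*$ by player $j$, choose $k\ne j$ with $|\lambda_k|\ge\gamma$ and put
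$$\psi(s)=x(s^*)+\big(x_j(s)-x_j(s^*)\big)\Big(e_j-\frac{\lambda_j}{\lambda_k}e_k\Big).$$
Put $\psi(s)=x(s^*)$ at all other profiles. Then $\lambda\cdot\psi$, and hence $\lambda\cdot\hat\psi$, is the constant $\lambda\cdot x(s^*)$. By (5) this is at least $\lambda\cdot c+10d$.

*Case (b): for some $i$, $|\lambda_j|<\gamma$ for all $j\ne i$.* Then $\lambda$ is within $n\gamma$ of $\operatorname{sign}(\lambda_i)e_i$. Put $\psi_j=x_j$ for $j\ne i$, and let $\psi_i$ be a constant $q$ chosen as follows.

If $\lambda_i>0$, prescribe a profile maximizing $x_i$, and let $q=\max x_i\ge c_i+10d$.

If $\lambda_i<0$, the opponents play an independent minmax profile when $c=v^0$, and follow the recommendations of an $i$-ticket when $c\neq v^0$. Player $i$ plays a pure best response to that minmax profile or to $\nu_i$, and $q$ is its expected payoff. By (5) and (9), $q\le c_i-9d$.

For either sign, $\lambda\cdot(\hat\psi(y)-c)\ge9d-n\gamma M_0\ge5d$, proving (10).

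Let $M\ge1$ bound $|w-\hat\psi(y)|$ for $w\in V$, for all charges defined so far and for $\psi=x$. It does not depend on $\delta$. For vectors $z\neq0$ and $\xi$,
$$|z+\xi|\le|z|+\frac{z\cdot\xi}{|z|}+\frac{|\xi|^2}{2|z|}.\tag{11}$$
A push *toward $c$* uses $\lambda=(w-c)/|w-c|$, or any fixed unit vector if $w=c$. If $\beta\le d^2/M^2$, then (6), (10) and (11) show that the next account $w'$ satisfies, after every signal,
$$|w'-c|\le|w-c|-2d\beta\qquad\text{whenever }d/2\le|w-c|\le2d.\tag{12}$$

**Step 4: The strategies.** Choose an integer $L$ with $7dL\ge\ell M+2$, and put
$$J=(\ell+L)M,\qquad R=\Big\lceil\frac{J}{2d}\Big\rceil,\qquad\tau=\Big\lceil\frac{\sqrt n}{d\beta}\Big\rceil.$$
Take $\beta$ so small that $\beta\le d^2/M^2$, $\beta J\le d$ and $\beta(M+d)\le d/2$.

Play proceeds in rounds. Each begins with a center $c\in\{v^0,v\}$ and an account satisfying $|w-c|\le d$. Initially $c=v^0$ and there are no tickets. Round $k$ has three parts.

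(i) *Production.* Make one attempt for each player. Then play for $L$ periods a profile $s^*$ maximizing $\lambda\cdot x$, with charge $\psi=x$. Here $\lambda$ is the direction of $w-c$ at the start of the round.

(ii) *Repair.* While $|w-c|>d$, push toward $c$.

(iii) *Move.* If $c=v^0$, $k$ is a perfect square, and there are at least $2\tau+R$ tickets of each kind, move the center to $v$. If instead $c=v$ and there are fewer than $\tau+R$ tickets of some kind, move it to $v^0$. A move consists of $\tau$ pushes toward the current center. After each, the center advances by $1/\tau$ of the segment.

These rules are feasible after every signal sequence. Production shifts the account by at most $\beta J\le d$, so by (12) repair takes at most $R$ pushes. During a move the center shifts by at most $d\beta$ per period. The bound $|w-c|\le d$ is then preserved, by (12) when $|w-c|\ge d/2$ and by $\beta(M+d)\le d/2$ otherwise. Hence $|w-c|\le2d$ always, and $w\in V$.

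Moreover, a round that begins at center $v$ has at least $\tau+R$ tickets of each kind. This covers its repair and a return to $v^0$.

**Step 5: Incentives.** Let player $i$ use any strategy while the others follow the plan. His surplus is zero, whatever he does, except in $i$-attempts and in pushes of case (b) that single him out.

In an $i$-attempt, his surplus is zero when he obeys and $-1$ when he does not. In a push that singles him out without using a ticket, $q$ is his best-response payoff, so his expected surplus is at most zero.

Consider a push using an $i$-ticket from an attempt in which he obeyed throughout. Its labels have so far affected no action outside that attempt. The probability of his history given the labels is thus the probability of success given the labels, times a factor that does not involve them. His posterior is therefore (8). He faces $\nu_i$, and his expected surplus is again at most zero.

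If he disobeyed during that attempt, his surplus when the ticket is used is at most $1$. The earlier surplus of $-1$ offsets this, because an attempt yields at most one ticket and a ticket is used once.

By (7), no strategy gives him more than $v_i^0$. Under the plan, his conditional expected surplus is zero at every date. The plan is therefore a Nash equilibrium with payoff $v^0$, and its continuation payoff at date $t$ is exactly $w^t$.

**Step 6: The stock of tickets grows.** Let $D_k$ and $D_k'$ be the values of $|w-c|/\beta$ before and after production in round $k$. Put $\Delta_k=D_k'-D_k$. Production changes the account by $\beta\xi$ with $|\xi|\le J$, so $|\Delta_k|\le J$.

In each of its last $L$ periods, $\lambda\cdot(w-x(s^*))\le-8d$. Writing $E_k$ for expectation at the start of the round, we obtain $E_k[\lambda\cdot\xi]\le\ell M-8dL\le-2$. If $D_k\ge J^2$, then (11) gives
$$\Delta_k\le\lambda\cdot\xi+\tfrac12,\tag{13}$$
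and so $E_k\Delta_k\le-3/2$.

Put $a=J^{-2}$ and $\kappa=J^{-2}/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$E_ke^{a\Delta_k}\le1-\kappa\qquad\text{whenever }D_k\ge J^2.\tag{14}$$
In every round, therefore,
$$E_ke^{aD_k'}\le(1-\kappa)e^{aD_k}+e^{a(J^2+J)}.$$
For fixed $\delta$ these variables are bounded. Also $D_{k+1}\le D_k'$ unless round $k$ contains a move, and there are at most $2\sqrt T$ moves in the first $T$ rounds. Summing, and using the strong law for martingale differences, we get almost surely
$$\limsup_T\frac1T\sum_{k\le T}e^{aD_k}\le\kappa^{-1}e^{a(J^2+J)}.$$

Repair occurs only when $D_k>d/\beta-J$, and it uses at most $R$ tickets. Moves use $O(\sqrt T)$ tickets in $T$ rounds. The long-run number of tickets used per round is thus at most
$$\frac R\kappa\exp\Big[-a\Big(\frac d\beta-J^2-2J\Big)\Big].\tag{15}$$
Tickets of each kind are produced at a long-run rate of at least $p$ per round. For $\delta$ near one, (15) is less than $p$, so every stock tends to infinity almost surely.

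From some date on the center then stays at $v$, and $|w^t-v|\le2d<r$. Lemma 1, applied to public histories and $z^t=\hat x(y^t)$, gives the same bound for the limit points of the averages of $\hat x(y^t)$, and hence for those of $\bar x^T$. This proves Theorem 2(ii).

**Step 7: Vanishing noise.** Let $\rho$ be $\epsilon$-noisy with $\epsilon\le1/4$. As a matrix it is within $2\epsilon$ of the identity in the maximum row-sum norm. It is therefore invertible, with inverse of norm at most $2$.

Taking $y=s$, $s_j'\ne s_j$ and $s_k'\ne s_k$ in (2) gives
$$\chi_{jk}\ge\frac{(1-\epsilon)4\epsilon^2}{\epsilon^2}\ge3.$$
All pairs are linked, so $V(\rho)=V^c$. These bounds also let us choose $d,\Theta,Q,\ell,\gamma,M,L,J,R,\kappa$ independently of $\rho$ and $\epsilon$. Steps 1 to 5 thus hold uniformly. The production rate, however, is only known to satisfy $p\ge\epsilon^{2\ell}$, so Step 6 needs a larger exponent $a$.

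For small $\epsilon$ we have $|\hat x(s)-x(s)|\le d$ for all $s$. With probability at least $1-L\epsilon$, the last $L$ signals of production all equal $s^*$. On that event $\lambda\cdot\xi\le\ell M-7dL\le-2$, so (13) gives $\Delta_k\le-1$ whenever $D_k\ge J^2$. Now take $a=\ln(1/\epsilon)/(2J)$. For such $D_k$ and all small $\epsilon$,
$$E_ke^{a\Delta_k}\le e^{-a}+L\sqrt\epsilon\le\tfrac12\le1-\kappa.$$
So (14) holds with this $a$, and (15) becomes
$$\frac R\kappa\,\epsilon^{(d/\beta-J^2-2J)/(2J)}.$$
Choose $\bar\delta$ so that, for $\delta>\bar\delta$, the restrictions of Step 4 hold and this exponent is at least $2\ell+1$. Choose also $\bar\epsilon<\kappa/R$. Consumption is then below $\epsilon^{2\ell}\le p$, and the argument ends as in Step 6. This proves Theorem 3. ∎

## 6 Convergence in the absence of links

Under Assumption 1, links are the only obstacle to convergence. There are none, for example, when each action is publicly misreported independently of the others. For a profile $f$ and a public history $h$, let $\bar f_j(h)$ be the conditional distribution of $j$'s next action given $h$. Write $\bar f_{h(t)}$ for the continuation of $\bar f$ after the first $t$ signals.

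THEOREM 4. *Let Assumption 1 hold.*

*(i) Suppose no two players are linked. For every stage game, discount factor and learning outcome $f$, the profiles $f$ and $\bar f$ generate the same signal process and continuation payoffs. Almost surely, every pointwise limit point of $\bar f_{h(t)}$ is a Nash equilibrium.*

*(ii) Suppose two players are linked. Then there is an open set of stage games in each of which, for all $\delta$ near one, some Nash equilibrium almost surely keeps a player's continuation payoff bounded away from and below his minmax from some date on.*

PROOF: (i) The argument for (4) now gives $\rho(y\mid s)=\prod_jg_j(y,s_j)$. Under any profile, the players' past actions are therefore independent given the public history, and the conditional law of $j$'s actions depends only on his own strategy. In particular, $\bar f_j$ depends only on $f_j$. By induction on $t$, replacing any strategy by its public version leaves the joint law of $(h(t),s^t)$ unchanged. This proves the first assertion.

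It follows that $\bar f_i$ is a best response to $\bar f^i_{-i}$. Since all public histories have positive probability, the same holds in every continuation.

By the theorem of Blackwell and Dubins (1962), if one law on sequences is absolutely continuous with respect to another, their conditional laws of the future converge to each other in total variation, almost surely under the first. Apply this to the signal processes of $\bar f$ and $(\bar f_i,\bar f^i_{-i})$.

On a path where they merge, let $f^*$ be a limit point of $\bar f_{h(t)}$. Pass to a subsequence along which $i$'s continuation beliefs also converge, say to $f'_{-i}$. Then $f^*$ and $(f_i^*,f'_{-i})$ generate the same signal process. By full support, they give the same law of the next signal after every public history. By full rank, $f'_{-i}=f^*_{-i}$. Continuity of payoffs shows that $f_i^*$ is a best response to $f^*_{-i}$.

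(ii) Use game (3) with $j,k$ linked. Then $\underline v_i(\rho)=1/2<3/4=\underline v_i$, and Theorem 2(ii) applies to this game and to all nearby games. ∎

## 7 Concluding remark

Kim (2007) suggests a correlated solution concept for learning from correlated priors. Under Assumptions 1 and 2, Theorem 2 shows that the correlated minmax is generically the right long-run benchmark for patient players even when their priors are independent. The results describe what learning can produce. They do not say that every equilibrium behaves this way, and the construction may take a very long time to leave $v^0$. For private monitoring, Proposition 1 establishes the discontinuity in one game, and a general characterization is left open.
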